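\documentclass[10pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dfn}{\triangleq}

\begin{document}

\title{Rigidity of Doubly Exponential Reliability in Posterior Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Schalkwijk-Kailath scheme is the Gaussian instance of posterior matching, and its error probability decays doubly exponentially at every fixed rate $R$ below the mutual information $I$. We ask which other instances share this property. We prove a dichotomy for schemes with $0<I<\infty$ whose kernel has no fixed point, whose posteriors are supported on intervals, and whose output is continuous in a weak local sense. Either a monotone change of coordinate turns the scheme into an affine recursion with the constant gain $e^I$, or its fixed-rate error exponent is $O((I-R)^2)$ as $R\uparrow I$. We then find the constant-gain schemes for additive noise whose density has bounded variation and is smooth and positive on an interval. If this interval is the whole line, then among all input distributions only a Gaussian input with Gaussian noise qualifies. Otherwise, among inputs with a density that is positive on an interval, there is exactly one more family: an exponential input with exponential noise of the opposite sign. Its error probability is at most $\exp(-e^{n(I-R)})$. Within these additive classes, the same two families are the only ones for which the threshold $R^\dagger$ of Shayevitz and Feder equals $I$.
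\end{abstract}

\section{Introduction}
Noiseless feedback changes the reliability of the additive white Gaussian noise (AWGN) channel qualitatively. Schalkwijk and Kailath~\cite{SK,S2} found a linear recursion whose error probability is doubly exponential in the number of channel uses, at every fixed rate below capacity. Shayevitz and Feder~\cite{SF} identified this recursion, and Horstein's scheme~\cite{Horstein} for the binary symmetric channel, as two instances of one construction. Their \emph{posterior matching} scheme is defined for any memoryless channel and input distribution, and under general conditions it attains the mutual information $I$.

The error analysis in~\cite{SF} gives a less uniform picture. It applies below two thresholds $R^\dagger$ and $R^*$, and leaves open when these equal $I$. For the Gaussian pair it recovers the doubly exponential decay. For uniform input and noise it gives zero error, but at a random rate. For exponential input and noise it gives a finite exponent, at rates below about $0.37I$.

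Later work has mostly concerned achievability. The role of the Lyapunov exponent was studied in~\cite{Coleman}, a dithered version of the scheme was analyzed in~\cite{SF2}, and reliability was shown to be equivalent to ergodicity in~\cite{Mesa}. For versions with finitely many messages, Li and El Gamal~\cite{LEG} obtained fixed-length exponents over discrete channels, and variable-length bounds appear in~\cite{NJW,Yavas}. Variations on the Schalkwijk-Kailath scheme give even faster decay over the AWGN channel~\cite{GN}, and can be run over other additive noises~\cite{MW}. In the mismatch analysis of~\cite[Sec.~7]{SF}, however, the Gaussian recursion is only guaranteed the Gaussian rate over such noises. We know of no result that says which posterior matching schemes retain the Gaussian reliability all the way up to $I$.

In this paper we show that very few do. Say that a scheme has \emph{constant gain} if, in some monotone coordinate, the transmitter subtracts a function of the last output from its state and multiplies the result by a constant. Theorem~\ref{thm:main} covers schemes with a fixed-point free kernel, posteriors supported on intervals, and a locally continuous output. It states that if such a scheme does not have constant gain, then at rates $R$ near $I$ every decoder errs with probability at least $e^{-nC(I-R)^2}$, and $R^\dagger<I$.

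Theorem~\ref{thm:add} then settles the question for additive noise with a smooth density of bounded variation. The input is arbitrary when the noise has full support, and has a positive density on an interval otherwise. Besides the Gaussian pair there is exactly one solution. The input is exponential with mean $a$, the channel \emph{subtracts} exponential noise with mean $b$, and the scheme reads
\[
X_{n+1}=\Big(1+\frac ab\Big)\big(X_n-\max(Y_n,0)\big).
\]
For $a=b$, this differs from the exponential example of~\cite{SF} only in the sign of the noise.

Several ingredients come from elsewhere. The alternative between a telescoping sum and a fluctuating one is classical in dynamics~\cite{Livsic}, and conditioning a Markov chain on both ends of a block is used in~\cite{Peligrad,DS}. The functional equation of Section~\ref{sec:add} belongs to the theory of independence characterizations. Smooth versions of it were solved by Zhang and Hyv\"arinen~\cite{ZH} and, on a half-line, by Koudou and Vallois~\cite{KV}, and both found non-Gaussian solutions. Here the unknown functions are not assumed smooth, and the scheme imposes an additional scaling relation. The independence property behind the exponential scheme is due to Ferguson~\cite{Ferguson}, and its input sequence is the process of Tavares~\cite{Tavares}, whose time reversal is an autoregression~\cite{CDL}. We have not seen it used as a feedback code.

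Section~\ref{sec:prelim} recalls the scheme, and Section~\ref{sec:gain} introduces constant gain. The families of schemes that we treat are defined in Section~\ref{sec:reg}. The dichotomy is proved in Section~\ref{sec:main} and the classification in Section~\ref{sec:add}. Section~\ref{sec:disc} describes what remains open, and three auxiliary lemmas are proved in the Appendix.

\section{Preliminaries}\label{sec:prelim}
Subsection~\ref{sub:scheme} collects what we need about the scheme, and Subsection~\ref{sub:rel} defines the performance measures. Logarithms are natural, $\U$ is the uniform distribution on $(0,1)$, and $d_{TV}$ is the total variation distance. We write $y^\pm=\max(\pm y,0)$. Smooth means infinitely differentiable, and a.e.\ refers to Lebesgue measure.

\subsection{The Scheme}\label{sub:scheme}
Fix an input distribution $P_X$ and a memoryless channel $P_{Y|X}$ on $\R$. We assume throughout that $I\dfn I(X;Y)$ satisfies $0<I<\infty$. Let $\Theta\sim\U$ and $X=\kappa(\Theta)$, where the \emph{input map} is $\kappa=F_X^{-1}\circ\mu$ for a measurable bijection $\mu$ of $(0,1)$ that preserves $\U$. The identity $\mu$ gives the \emph{baseline scheme}, and the other choices give the \emph{$\mu$-variants} of~\cite{SF}.

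Let $e^{\imath(\theta,y)}$ be the density of $P_{\Theta Y}$ with respect to $\U\times P_Y$. Then $\imath(\Theta,Y)$ is integrable with mean $I$. The \emph{kernel} is the conditional c.d.f.
\[
F(\theta|y)\dfn\int_0^\theta e^{\imath(u,y)}\,du ,
\]
and $\omega_y$ denotes its quantile function. Given a message point $\Theta_0\sim\U$, the scheme is
\[
\Theta_1=\Theta_0,\qquad X_n=\kappa(\Theta_n),\qquad \Theta_{n+1}=F(\Theta_n|Y_n).
\]

We use the following facts from~\cite[Secs.~3 and~5]{SF}. The pairs $(\Theta_n,Y_n)$ form a stationary Markov chain, and so do the $\Theta_n$ alone. The variables $Y_1,\dots,Y_n,\Theta_{n+1}$ are independent, and $\Theta_n=\omega_{Y_n}(\Theta_{n+1})$ a.s. The c.d.f.\ of $\Theta_0$ given $Y^n$ is $G_n=F(\cdot|Y_n)\circ\dots\circ F(\cdot|Y_1)$. Finally, if
\[
L_n\dfn\sum_{j=1}^n\imath(\Theta_j,Y_j),
\]
then $e^{L_n}$ is the density of $(\Theta_0,Y^n)$ with respect to $\U\times P_Y^n$.

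The kernel is \emph{fixed-point free} if $\Prob(F(\theta|Y)=\theta)<1$ for every $\theta\in(0,1)$. Without this property no positive rate is achievable~\cite[Sec.~7]{SF}. The next lemma is a form of the zero-rate result of~\cite[Sec.~5]{SF}. A short proof is included in the Appendix.

\begin{lemma}\label{lem:zero}
If the kernel is fixed-point free, then a.s.\ the posterior of $\Theta_0$ given $Y^n$ converges weakly to the point mass at $\Theta_0$.
\end{lemma}

\begin{lemma}\label{lem:const}
If $L_1=a+h(\Theta_2)-h(\Theta_1)$ a.s., for a constant $a$ and a real measurable function $h$, then $a=I$.
\end{lemma}
\begin{proof}
The sum $L_n$ telescopes, so $L_n/n\to a$ in probability. The variables $L_n/n$ have mean $I$. They are uniformly integrable, being averages of identically distributed integrable variables.
\end{proof}

\subsection{Fixed-Rate Reliability}\label{sub:rel}
Let $p_e(n,R)$ be the infimum of $\Prob(\Theta_0\notin A_n)$ over all decoders that map $Y^n$ to an interval $A_n$ of length at most $e^{-nR}$, and let
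\[
E(R)\dfn\limsup_{n\to\infty}-\frac1n\log p_e(n,R).
\]
The scheme is \emph{doubly exponential at rate $R$} if $p_e(n,R)\le\exp(-e^{\alpha n})$ for some $\alpha>0$ and all large $n$.

For a continuous weight $w:(0,1)\to[1,\infty)$, put
\[
R^\dagger(w)\dfn-\log\sup_{u\in(0,1)}\E\left[\frac{w(\omega_Y(u))}{w(u)}D_u(\omega_Y)\right],\qquad R^\dagger\dfn\sup_wR^\dagger(w),
\]
where $D_u(\omega)=\limsup_{v\to u}|\omega(v)-\omega(u)|/|v-u|$. This is the first threshold of~\cite[Sec.~6]{SF}. Almost surely $D_{\Theta_{j+1}}(\omega_{Y_j})=e^{-\imath(\Theta_j,Y_j)}$. Average $w(\Theta_1)e^{-L_n}$ over $Y_1$, then over $Y_2$, and so on, with $\Theta_{n+1}$ held fixed. Since $w\ge1$, this gives
\begin{equation}\label{eq:dagger}
\E\big[e^{-L_n};\,\Theta_{n+1}\in J\big]\le e^{-nR^\dagger(w)}\max_Jw
\end{equation}
for every compact interval $J\subset(0,1)$.

\section{Constant-Gain Schemes}\label{sec:gain}
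We now isolate the feature of the Gaussian scheme that is responsible for its reliability. A \emph{coordinate} is an increasing homeomorphism $\rho$ of $(0,1)$ onto an open interval $\mathcal S$, such that $S=\rho(\Theta)$ has a density $g$ that is positive a.e.\ on $\mathcal S$. Thus $\rho=F_S^{-1}$.

The scheme has \emph{constant gain} if there are a coordinate $\rho$, a measurable function $c$ and a number $\beta\in(0,1)$ such that, for $P_Y$-almost all $y$,
\begin{equation}\label{eq:gain}
\text{the law of $S$ given $Y=y$ is the law of }\ c(y)+\beta S .
\end{equation}
In words, the inverse channel is additive in this coordinate, and its noise is a shrunken copy of the input. In terms of quantiles, (\ref{eq:gain}) says that $\rho\circ\omega_y=c(y)+\beta\rho$. Hence $S_n=\rho(\Theta_n)$ satisfies
\begin{equation}\label{eq:rec}
S_{n+1}=\frac{S_n-c(Y_n)}{\beta},\qquad S_1=\widehat S_n+\beta^nS_{n+1},\qquad \widehat S_n\dfn\sum_{j=1}^n\beta^{j-1}c(Y_j).
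\end{equation}
Since $I>0$, the variable $c(Y)$ is not a.s.\ constant.

\begin{lemma}\label{lem:gain}
A constant-gain scheme has the following properties.
\begin{enumerate}[(i)]
\item $\beta=e^{-I}$, and $L_n=nI+\log g(S_{n+1})-\log g(S_1)$.
\item If $g\le M$, then $p_e(n,R)\le\Prob\big(|S|\ge e^{n(I-R)}/2M\big)$.
\item If $g$ is bounded, continuous and positive on $\mathcal S$, then $R^\dagger=I$.
\end{enumerate}
\end{lemma}
\begin{proof}
By (\ref{eq:gain}) we have $e^{L_1}=g(S_2)/(\beta g(S_1))$, so (i) follows from Lemma~\ref{lem:const}.

For (ii), we argue as in the Gaussian example of~\cite[Sec.~6]{SF}. The function $F_S$ is $M$-Lipschitz, so $|\Theta_0-F_S(\widehat S_n)|\le Me^{-nI}|S_{n+1}|$. Decode the interval of length $e^{-nR}$ centered at $F_S(\widehat S_n)$.

For (iii), let $M=\sup g$ and $w=M\rho'=M/(g\circ\rho)$. Differentiating $\rho\circ\omega_y=c(y)+\beta\rho$ gives $R^\dagger(w)=I$. No weight does better, by (\ref{eq:dagger}) and (i).
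\end{proof}

\begin{example}[\it Gaussian input and noise]\label{ex:gauss}
Let $Y=X+Z$, with independent $X\sim\mathcal N(0,P)$ and $Z\sim\mathcal N(0,N)$. The baseline scheme satisfies (\ref{eq:gain}) with $S=X$, $c(y)=Py/(P+N)$ and $\beta^2=N/(P+N)$. Then (\ref{eq:rec}) is the Schalkwijk-Kailath recursion.
\end{example}

\begin{example}[\it Opposite exponentials]\label{ex:exp}
Let $Y=X+Z$, where $X$ and $-Z$ are independent and exponential with means $a$ and $b$. The density of $X$ given $Y=y$ is proportional to $e^{-x/a-x/b}$ on $x>y^+$. The baseline scheme therefore satisfies (\ref{eq:gain}) with $S=X$, $c(y)=y^+$ and $\beta=b/(a+b)$, so that
\[
X_{n+1}=\Big(1+\frac ab\Big)(X_n-Y_n^+),\qquad I=\log\Big(1+\frac ab\Big).
\]
Here $0<\Theta_0-F_X(\widehat S_n)\le e^{-nI}X_{n+1}/a$ a.s. Decoding the interval with left endpoint $F_X(\widehat S_n)$ gives
\[
p_e(n,R)\le\exp\big(-e^{n(I-R)}\big).
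\]
The output density is $(a+b)^{-1}e^{-y^+/a-y^-/b}$, which maximizes entropy subject to $\E[Y^+/a+Y^-/b]\le1$. This is an average cost constraint on the input, and $I$ is the capacity under it.
\end{example}

\begin{example}[\it Reversed autoregressions]\label{ex:ar}
Let $S$ have finite differential entropy and a density that is positive exactly on an interval. Suppose that $T+\beta S$ has the law of $S$, for some $T$ independent of $S$ and some $\beta\in(0,1)$. Then the pair $X=T+\beta S$, $Y=T$ has constant gain. Constant-gain schemes are therefore plentiful when the channel is unrestricted.

Constant gain alone does not make a scheme doubly exponential. If $S$ is Cauchy, the posterior of $X_1$ is Cauchy with scale of order $\beta^n$, and its center is bounded in probability. With probability at least $1/2$, each of $[0,1]$ and $[2,3]$ then has posterior mass at least a constant times $\beta^n$. A short interval misses one of the two, so $E(R)\le I$ for all $R>0$.
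\end{example}

\section{Regularity Conditions}\label{sec:reg}
Let $\Omega$ be the family of schemes with the following three properties.
\begin{enumerate}[\bf(P1)]
\item \textit{The kernel is fixed-point free.}
\item \textit{For $P_Y$-almost all $y$, the set of $\theta$ with $e^{\imath(\theta,y)}>0$ is an interval, up to a null set.}
\item \textit{For each $\theta$ in some set of positive measure, there is an interval $B$ of outputs on which $P_Y$ is equivalent to Lebesgue measure, $\imath(\theta,\cdot)$ is bounded, and $F(\theta|\cdot)$ is absolutely continuous and not constant.}
\end{enumerate}
Property (P3) is local, and it allows discrete inputs. For instance, suppose the input alphabet is finite and the channel densities are positive and continuously differentiable on a common output interval. Then (P1) implies the other two properties.

Next consider additive channels $Y=X+Z$, with $Z$ independent of $X$. We call the noise \emph{regular} if its density $f_Z$ has bounded variation on $\R$, is smooth and positive on an open interval $\mathcal Z$, and vanishes outside $\mathcal Z$. Gaussian, logistic, Cauchy, exponential and uniform noises are regular, as are finite Gaussian mixtures. We define two families of schemes over regular noise.
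\begin{itemize}
\item The family $\Omega_F$ (full support): $\mathcal Z=\R$, the input distribution is arbitrary, and the scheme is the baseline scheme or any fixed-point free $\mu$-variant.
\item The family $\Omega_E$ (support with an edge): $\mathcal Z\ne\R$, the input has a density that is positive on an open interval and zero outside it, and the scheme is the baseline scheme.
\end{itemize}

\begin{lemma}\label{lem:incl}
Every baseline scheme over regular noise satisfies (P1) and (P2). Moreover, $\Omega_F\cup\Omega_E\subset\Omega$.
\end{lemma}

\begin{lemma}\label{lem:mix}
For a scheme in $\Omega$, the distance $\eps_k\dfn d_{TV}(P_{\Theta_1\Theta_{k+1}},\U\times\U)$ tends to zero.
\end{lemma}

Both proofs are in the Appendix. Lemma~\ref{lem:mix} implies that the chain $\{\Theta_n\}$ is ergodic, and remains so when it is sampled every $k$ steps.

\section{The Dichotomy}\label{sec:main}
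Subsection~\ref{sub:main} states the dichotomy and applies it to an example of~\cite{SF}. The proof occupies Subsection~\ref{sub:proof}.

\subsection{Main Result}\label{sub:main}
\begin{theorem}[\it Rigidity]\label{thm:main}
For a scheme in $\Omega$, exactly one of the following holds.
\begin{enumerate}[(a)]
\item The scheme has constant gain, and $L_n-nI$ is bounded in probability.
\item There are $C,\delta>0$ such that for every $R\in(I-\delta,I)$ and all large $n$,
\begin{equation}\label{eq:conv}
p_e(n,R)\ge e^{-nC(I-R)^2}.
\end{equation}
Moreover, $R^\dagger<I$, and $(L_n-nI)/\sqrt n$ does not tend to zero in probability.
\end{enumerate}
The bound (\ref{eq:conv}) also holds for decoders that may output any Borel set of measure at most $e^{-nR}$.
\end{theorem}

\begin{example}[\it Exponential noise with a mean constraint]\label{ex:verdu}
Let $Y=X+Z$, where $Z$ is exponential with mean $b$. Let $X$ be zero with probability $b/(a+b)$, and otherwise exponential with mean $a+b$. This input achieves capacity among nonnegative inputs of mean at most $a$~\cite{Verdu}. For $\theta<b/(a+b)$ and $y>0$, the baseline kernel is
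\[
F(\theta|y)=\theta\cdot\frac{a+b}{b}\exp\Big(-\frac{ay}{b(a+b)}\Big).
\]
Hence (P3) holds, and the scheme is in $\Omega$ by Lemma~\ref{lem:incl}. Near zero each $\omega_y$ is multiplication by a constant, so any two of these maps commute there. Under constant gain we would have
\[
\rho\circ\omega_y\circ\omega_{y'}-\rho\circ\omega_{y'}\circ\omega_y=(1-\beta)(c(y)-c(y')),
\]
and $c(Y)$ would be constant. So alternative (b) holds, although this pair has the same mutual information as Example~\ref{ex:exp}.
\end{example}

\subsection{Proof of Theorem \ref{thm:main}}\label{sub:proof}
The proof turns on whether the information gathered over a block of channel uses is determined by the transmitter's states at the two ends of the block. If it is not, we bias each block slightly while leaving the law of the end states intact. This lowers the information rate to first order, at a cost in probability that is of second order (Lemma~\ref{lem:tilt}). If it is determined for every block length, then the information density telescopes (Lemma~\ref{lem:tele}). The telescoping term can then be integrated to a coordinate in which the gain is constant (Lemma~\ref{lem:coord}). In all three lemmas the scheme is in $\Omega$.

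\begin{lemma}\label{lem:tilt}
Suppose that for some $k$, the variable $L_k$ is not a.s.\ a function of $(\Theta_1,\Theta_{k+1})$. Then $(L_n-nI)/\sqrt n$ does not tend to zero in probability. Furthermore, there are $C_0,d_0>0$ such that for every $d\in(0,d_0]$ and all large $n$,
\begin{equation}\label{eq:ld}
\Prob\big(L_n\le n(I-d),\ \Theta_{n+1}\in[\tfrac18,\tfrac78]\big)\ge e^{-nC_0d^2}.
\end{equation}
\end{lemma}
\begin{proof}
Let block $j$ consist of the pairs $(\Theta_i,Y_i)$ with $(j-1)k<i\le jk$. Put $\xi_j=L_{jk}-L_{(j-1)k}$ and $\Sigma_j=\Theta_{(j-1)k+1}$. Given the whole sequence $\Sigma$, the blocks are independent, and the law of block $j$ depends only on $(\Sigma_j,\Sigma_{j+1})$. By assumption, the conditional law of $\xi_j$ is nondegenerate with positive probability.

Let $\xi_j'$ be a conditionally independent copy of $\xi_j$ given $\Sigma$. Choose $M$ so that
\[
v_j=\E\big[(\xi_j-\xi_j')^2;\,|\xi_j-\xi_j'|\le M\,\big|\,\Sigma\big]
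\]
has positive mean. For $|t|\le1/M$,
\[
\big|\E[e^{it\xi_j}|\Sigma]\big|^2=\E[\cos t(\xi_j-\xi_j')\,|\,\Sigma]\le1-t^2v_j/4 .
\]
Taking $t=m^{-1/2}$ and using the ergodic theorem, we get
\[
\big|\E\, e^{iL_{mk}/\sqrt m}\big|\le\E\exp\Big(-\frac1{8m}\sum_{j=1}^mv_j\Big)\longrightarrow e^{-\E v_1/8}<1 .
\]
This proves the first claim.

For the second claim, define
\[
\zeta_j=\tfrac12\big(\tanh\xi_j-\E[\tanh\xi_j\,|\,\Sigma_j,\Sigma_{j+1}]\big),\qquad v=\E[\xi_1\zeta_1].
\]
Then $|\zeta_j|\le1$. Also $v>0$, because $2v$ is the mean conditional covariance of $\xi_1$ with a strictly increasing function of $\xi_1$. Set $d_0=v/4k$. For $d\le d_0$, put $\lambda=2kd/v\le1/2$.

Define a law $\Q$ by keeping the law of $\Sigma$ and multiplying the conditional law of block $j$ by $1-\lambda\zeta_j$. This factor has conditional mean one. On the first $m$ blocks, $d\Q/d\Prob=\prod_{j\le m}(1-\lambda\zeta_j)$. Under $\Q$, block $j$ can be realized as a fixed function of $(\Sigma_j,\Sigma_{j+1},U_j)$, where the $U_j$ are i.i.d.\ and independent of $\Sigma$. The product of an ergodic process and an i.i.d.\ process is ergodic, so the blocks are stationary and ergodic under $\Q$. We have
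\[
\E_\Q\,\xi_1=k(I-2d),\qquad \E_\Q\log(1-\lambda\zeta_1)\le\E\big[(1-\lambda\zeta_1)(-\lambda\zeta_1)\big]\le\lambda^2 .
\]

Let $m=\lceil n/k\rceil$. The law of a single block under $\Q$ is at most $3/2$ times its law under $\Prob$. Hence $L_{mk}-L_n$ is bounded in $\Q$-probability. Since $\Theta_{n+1}$ is a function of block $m$, we also have $\Q(\Theta_{n+1}\in[\frac18,\frac78])\ge5/8$. By the ergodic theorem, the event in (\ref{eq:ld}) and the event
\[
\sum_{j=1}^m\log(1-\lambda\zeta_j)\le2m\lambda^2
\]
occur together with $\Q$-probability at least $1/2$, once $n$ is large. The left side of (\ref{eq:ld}) is therefore at least $\frac12e^{-2m\lambda^2}$, and we may take $C_0=9k/v^2$.
\end{proof}

\begin{lemma}\label{lem:tele}
Suppose that for every $k$ there is a real Borel function $H_k$ with $L_k=H_k(\Theta_1,\Theta_{k+1})$ a.s. Then there is a real measurable function $h$ such that
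\begin{equation}\label{eq:cob}
\imath(\Theta_1,Y_1)=I+h(\Theta_2)-h(\Theta_1)\qquad\text{a.s.}
\end{equation}
\end{lemma}
\begin{proof}
By stationarity,
\begin{equation}\label{eq:addH}
H_{k+l}(\Theta_1,\Theta_{k+l+1})=H_k(\Theta_1,\Theta_{k+1})+H_l(\Theta_{k+1},\Theta_{k+l+1})\qquad\text{a.s.}
\end{equation}
The joint law of these three states is within $\eps_k+\eps_l$ of $\U^3$ in total variation. Let $U,U',V,V'$ be i.i.d.\ uniform and independent of the chain, and put
\[
\Delta_k(u,u',v)=H_k(u,v)-H_k(u',v).
\]
Apply (\ref{eq:addH}) to the triples $(U,V,V')$ and $(U',V,V')$, and subtract. This gives $\Delta_{k+l}(U,U',V')=\Delta_k(U,U',V)$ outside an event of probability at most $2(\eps_k+\eps_l)$. The left side is symmetric in $k$ and $l$, so
\[
\Prob\big(\Delta_k(U,U',V)\ne\Delta_l(U,U',V)\big)\le4(\eps_k+\eps_l).
\]
By Lemma~\ref{lem:mix}, $\Delta_k$ converges in measure on $(0,1)^3$ to a real function $\Delta$.

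The law of $(\Theta_1,\Theta_2,\Theta_{k+2})$ is within $\eps_k$ of that of $(\Theta_1,\Theta_2,V)$. Using (\ref{eq:addH}) again, with probability at least $1-\eps_k$ we have
\[
L_1-\Delta_{k+1}(\Theta_1,U',V)+\Delta_k(\Theta_2,U',V)=H_{k+1}(U',V)-H_k(U',V).
\]
The left side converges in probability to $L_1-\Delta(\Theta_1,U',V)+\Delta(\Theta_2,U',V)$. This limit is therefore a.s.\ a function of $(U',V)$. By Fubini's theorem, for a.e.\ $(u',v)$ the function $h=-\Delta(\cdot,u',v)$ makes $L_1+h(\Theta_1)-h(\Theta_2)$ a.s.\ constant. The constant is $I$ by Lemma~\ref{lem:const}.
\end{proof}

\begin{lemma}\label{lem:coord}
If (\ref{eq:cob}) holds, then the scheme has constant gain.
\end{lemma}
\begin{proof}
Let $\mathsf m$ be the measure on $(0,1)$ with density $e^{-h}$. For $P_Y$-almost all $y$, the kernel $F(\cdot|y)$ is an absolutely continuous homeomorphism from the interior of the interval in (P2) onto $(0,1)$. Its inverse is $\omega_y$. By (\ref{eq:cob}),
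\[
e^{-h(F(\theta|y))}\,\partial_\theta F(\theta|y)=e^Ie^{-h(\theta)}
\]
a.e.\ on that interval. A change of variables gives
\begin{equation}\label{eq:scale}
\mathsf m(\omega_y(J))=e^{-I}\mathsf m(J)\qquad\text{for every interval }J\subset(0,1).
\end{equation}

So far both sides could be infinite, and we first find one interval of finite measure. By Fubini's theorem, there are $\theta$ and $B$ as in (P3) such that
\[
h(F(\theta|y))=h(\theta)+\imath(\theta,y)-I\qquad\text{for a.e.\ }y\in B.
\]
The right side is bounded. An absolutely continuous function maps null sets to null sets, so $h$ is bounded a.e.\ on the image of $B$ under $F(\theta|\cdot)$. This image contains a nonempty open interval $J_0$, and $\mathsf m(J_0)<\infty$.

Now let $J\subset(0,1)$ be any compact interval. The endpoints of $\omega_{Y_1}\circ\dots\circ\omega_{Y_n}(J)$ are quantiles of the posterior, so they converge a.s.\ to $\Theta_0$ by Lemma~\ref{lem:zero}. For some $n$, this interval thus lies in $J_0$ with positive probability. Iterating (\ref{eq:scale}) gives $\mathsf m(J)\le e^{nI}\mathsf m(J_0)<\infty$.

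We may therefore define $\rho(u)=\int_{1/2}^ue^{-h}$. This function is locally absolutely continuous, and its derivative is positive a.e. The same is then true of its inverse, so $\rho$ is a coordinate. By (\ref{eq:scale}), $\rho\circ\omega_y=c(y)+e^{-I}\rho$ with $c(y)=\rho(\omega_y(\frac12))$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
A constant-gain scheme satisfies (a) by Lemma~\ref{lem:gain}(i), and the statements about $L_n$ make (a) and (b) incompatible. Suppose the scheme does not have constant gain. By Lemmas~\ref{lem:tele} and~\ref{lem:coord}, the hypothesis of Lemma~\ref{lem:tilt} holds. This gives the statement about $L_n$ in (b), together with (\ref{eq:ld}).

We pass to the error probability by the information-spectrum converse~\cite{VH}. Let the decoded set $A_n$ have measure at most $e^{-nR}$, and put $d=2(I-R)$. Since $e^{L_n}$ is the density of $(\Theta_0,Y^n)$ with respect to $\U\times P_Y^n$,
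\[
\Prob\big(L_n\le n(I-d),\ \Theta_0\in A_n\big)\le e^{n(I-d)}e^{-nR}=e^{-n(I-R)}.
\]
If $d\le d_0$, then for all large $n$,
\[
\Prob(\Theta_0\notin A_n)\ge e^{-4nC_0(I-R)^2}-e^{-n(I-R)}.
\]
This proves (\ref{eq:conv}) with $C=5C_0$ and $\delta=\min\{I,\,d_0/2,\,1/(4C_0)\}$.

Finally, (\ref{eq:dagger}) and (\ref{eq:ld}) give $R^\dagger(w)\le I-d+C_0d^2$ for every weight $w$ and every $d\in(0,d_0]$. Taking $d$ small shows that $R^\dagger<I$.
\end{proof}

\section{Additive Noise Channels}\label{sec:add}
Constant gain makes the inverse channel additive. We now determine when this is compatible with an additive forward channel. The result and two examples are in Subsection~\ref{sub:class}, and the proof is in Subsection~\ref{sub:classproof}.

\subsection{The Classification}\label{sub:class}
\begin{theorem}[\it Additive noise]\label{thm:add}
For a scheme in $\Omega_F\cup\Omega_E$, the following are equivalent.
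\begin{enumerate}[(i)]
\item The scheme is doubly exponential at every rate $R\in(0,I)$.
\item $E(R)/(I-R)^2$ is unbounded as $R\uparrow I$.
\item $R^\dagger=I$.
\item The scheme has constant gain.
\item Up to shifts of $X$ and $Z$ and a simultaneous change of their signs, the pair is that of Example~\ref{ex:gauss} or Example~\ref{ex:exp}, and the input map is a.e.\ equal to a monotone function.
\end{enumerate}
\end{theorem}

In particular, even over the AWGN channel, only a Gaussian input makes the scheme doubly exponential up to $I$. The exponential pair of~\cite{SF}, whose input and noise have the same sign, obeys (\ref{eq:conv}). The next two examples show that the order of (\ref{eq:conv}) cannot be improved, and that its restriction to rates near $I$ is necessary.

\begin{example}[\it Uniform input and noise]\label{ex:unif}
Let $X,Z\sim\U$. The posterior is uniform on an interval of length $\prod_{j\le n}f_Y(Y_j)$~\cite[Sec.~3]{SF}. The variables $-\log f_Y(Y_j)$ are i.i.d.\ exponential with mean $I=1/2$. For $0<R<I$ the Chernoff bound gives $E(R)\ge2R-1-\log 2R$, which is asymptotic to $2(I-R)^2$. By Theorem~\ref{thm:add}, $E(R)$ has exactly quadratic order at $I$. The kernel here is affine, but its gain depends on the output.
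\end{example}

\begin{example}[\it Strongly log-concave noise]\label{ex:logc}
Let $X\sim\mathcal N(0,P)$ and $f_Z=e^{-V}$, where $V$ is smooth, $V''\ge1/N$, and $V$ is not quadratic. The negative logarithm of each posterior density of $X$ has second derivative at least $1/\tau\dfn1/P+1/N$. By Caffarelli's contraction theorem~\cite{Caffarelli}, the increasing map that carries $\mathcal N(0,\tau)$ to such a density is $1$-Lipschitz.

In the baseline scheme, the map $X_{n+1}\mapsto X_n$ is therefore $e^{-R_0}$-Lipschitz for each value of $Y_n$, where $R_0=\frac12\log(1+P/N)$. As in Lemma~\ref{lem:gain}(ii), the scheme is doubly exponential at every $R<R_0$. Yet by Theorem~\ref{thm:add}, its exponent is $O((I-R)^2)$ near $I$. This applies to an arbitrarily small positive quartic perturbation of a quadratic $V$.
\end{example}

\subsection{Proof of Theorem \ref{thm:add}}\label{sub:classproof}
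Clearly (i) implies (ii). By Lemma~\ref{lem:incl} and Theorem~\ref{thm:main}, each of (ii) and (iii) implies (iv). Under (v), the scheme has constant gain with $S=X$ or $S=-X$, so Lemma~\ref{lem:gain} gives (i) and (iii). It remains to show that (iv) implies (v), which we do separately for the two families.

\begin{lemma}\label{lem:full}
A constant-gain scheme in $\Omega_F$ has Gaussian input and Gaussian noise, and its input map is a.e.\ equal to a monotone function.
\end{lemma}
\begin{proof}
Write $X=\chi(S)$, where $\chi=\kappa\circ\rho^{-1}$ is so far only measurable. Let $g_\beta$ be the density of $\beta S$. The density $f_Z$ is bounded and vanishes at $\pm\infty$, and $f_Y$ is positive and continuous.

\emph{Step 1: A functional equation.} The posterior density $g(s)f_Z(y-\chi(s))/f_Y(y)$ depends continuously on $y$ in $L^1$. For a.e.\ $y$ it is a translate of $g_\beta$. If translates of a probability density converge in $L^1$, then so do the shifts. We may thus take $c$ to be continuous, with (\ref{eq:gain}) valid for every $y$.

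Comparing supports gives $c(y)+\beta\mathcal S=\mathcal S$ for all $y$. A finite endpoint of $\mathcal S$ would force $c$ to be constant, so $\mathcal S=\R$. By (\ref{eq:rec}), an upper or lower bound on $c$ would give one on $S$. Hence $c$ maps $\R$ onto $\R$.

Put $\gamma=\log g$, $\Gamma=\log g_\beta$, $\phi=\log f_Z$ and $\ell=\log f_Y$. For every $y$ and a.e.\ $s$,
\begin{equation}\label{eq:fe}
\Gamma(s-c(y))+\ell(y)=\gamma(s)+\phi(y-\chi(s)),\qquad \gamma(s)=\Gamma(\beta s)+\log\beta .
\end{equation}

\emph{Step 2: Continuity.} Choose $y_0<y_1$ with $c(y_0)\ne c(y_1)$, and let $T$ be the open interval between these two values. For $t\in T$, let $\eta(t)$ be the smallest $y\ge y_0$ with $c(y)=t$. The function $\eta$ is monotone, so it has at most countably many discontinuities. By Fubini's theorem, for a.e.\ $s$ we have
\[
\Gamma(s-t)=\gamma(s)+\phi(\eta(t)-\chi(s))-\ell(\eta(t))\qquad\text{for a.e.\ }t\in T.
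\]
Given $r\in\R$, choose such an $s$ for which $s-r\in T$ is a continuity point of $\eta$. It follows that $\Gamma$ has a finite essential limit at $r$. These limits form a continuous function that equals $\Gamma$ a.e. We may therefore take $\Gamma$ and $\gamma$ to be continuous.

Now for all $s$ in a set of full measure, (\ref{eq:fe}) holds for every rational $y$, and hence for every $y$. It reads $f_Z(y-\chi(s))=\Psi(s,y)$, where $\Psi$ is positive and continuous. Let $s_j\to s$ with $s_j$ in this set. The sequence $\chi(s_j)$ is bounded, since $f_Z$ vanishes at infinity. Any limit point $x$ satisfies $f_Z(\cdot-x)=\Psi(s,\cdot)$, which determines $x$. So $\chi$ has a continuous version, and with it (\ref{eq:fe}) holds everywhere.

\emph{Step 3: Smoothness.} Bisect $[y_0,y_1]$ repeatedly, each time keeping a half over which the increment of $c$ is largest in absolute value. This gives intervals $[a_j,b_j]$ that shrink to a point $y_*$, and for which the ratios $(b_j-a_j)/(c(a_j)-c(b_j))$ are bounded. Pass to a subsequence along which the ratios converge to some $\alpha$.

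Subtract (\ref{eq:fe}) at $y=a_j$ from (\ref{eq:fe}) at $y=b_j$, and divide by $c(a_j)-c(b_j)$. The quotient involving $\Gamma$ converges in the sense of distributions, and the one involving $\phi$ converges locally uniformly. The remaining quotient is a constant, which must then converge too. Thus
\[
\Gamma'(s-c(y_*))=\alpha\,\phi'(y_*-\chi(s))+\text{const}.
\]
So $\chi\in C^j$ implies $\Gamma,\gamma\in C^{j+1}$. By (\ref{eq:fe}), $\phi(y-\chi(\cdot))$ is then $C^{j+1}$ for every $y$. Near a given $s$, choose $y$ with $\phi'(y-\chi(s))\ne0$ and invert $\phi$ locally, to get $\chi\in C^{j+1}$. By induction, $\chi$, $\Gamma$ and $\gamma$ are smooth.

Let $\psi=\Gamma'$. It is not constant, because $e^\Gamma$ is integrable on $\R$. Differentiating (\ref{eq:fe}) in $s$ gives
\begin{equation}\label{eq:ds}
\psi(s-c(y))=\gamma'(s)-\chi'(s)\,\phi'(y-\chi(s)).
\end{equation}
Since $c$ is onto and $\psi$ is not constant, $\chi'$ never vanishes. Near a given $y$, choose $s$ with $\psi'(s-c(y))\ne0$ and invert $\psi$ locally. This shows that $c$ is smooth, and then so is $\ell$. Differentiating (\ref{eq:fe}) and (\ref{eq:ds}) in $y$ yields
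\begin{align}
\ell'(y)-c'(y)\,\psi(s-c(y))&=\phi'(y-\chi(s)),\label{eq:dy}\\
c'(y)\,\psi'(s-c(y))&=\chi'(s)\,\phi''(y-\chi(s)).\label{eq:dsy}
\end{align}

\emph{Step 4: A Riccati equation.} This step parallels the smooth computation of~\cite{ZH}. Put $K=(\log|\psi'|)''/\psi'$ where $\psi'\ne0$, and $\widetilde K=(\log|\phi''|)''/\phi''$ where $\phi''\ne0$. On the open set where the two sides of (\ref{eq:dsy}) are nonzero, take the logarithm of their absolute values, apply $\partial_s\partial_y$, and divide by (\ref{eq:dsy}). The result is $K(s-c(y))=\widetilde K(y-\chi(s))$. Differentiate this in $s$ and in $y$, and eliminate $\widetilde K'$. On that set we get
\begin{equation}\label{eq:K}
K'(s-c(y))\,\big(1-\chi'(s)c'(y)\big)=0 .
\end{equation}

Suppose that $K'\ne0$ on an open interval $T'\subset\{\psi'\ne0\}$, and let $r\in T'$. By (\ref{eq:K}), the nonempty open set $\{y:c'(y)\ne0\}$ equals the closed set $\{y:\chi'(r+c(y))c'(y)=1\}$. Both are therefore $\R$. Since $c$ is onto, $\chi'$ is constant on every translate of $T'$. So $\chi'$ is constant, and $c'=1/\chi'$.

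It follows that $Z=Y-\chi(S)$ is an affine function of $S-c(Y)$, which is independent of $Y$ by (\ref{eq:gain}). The characteristic functions then satisfy
\[
|\varphi_X|=|\varphi_Y||\varphi_Z|=|\varphi_X||\varphi_Z|^2 .
\]
This forces $|\varphi_Z|=1$ near zero, which is impossible for a variable with a density.

Hence $K$ is constant on each component of $\{\psi'\ne0\}$. On such a component $\psi''=(K\psi+K_1)\psi'$ for a constant $K_1$. This linear equation for $\psi'$ prevents it from tending to zero at a finite endpoint, so the component is $\R$. Thus $\psi$ is strictly monotone, and
\[
\psi'=\tfrac12K\psi^2+K_1\psi+K_2\qquad\text{on }\R
\]
for a constant $K_2$. By separation of variables, $\psi(r)$ is a nonconstant M\"obius function either of $r$, or of $e^{\lambda r}$ for some complex $\lambda\ne0$.

\emph{Step 5: The scaling relation.} For $i=0,1$, put
\[
\psi_i(s)=\psi(s-c(y_i)),\qquad q_i=\ell'(y_i)-c'(y_i)\psi_i .
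\]
By (\ref{eq:ds}) and (\ref{eq:dy}), $\gamma'=\psi_i+\chi'q_i$. The difference $\psi_1-\psi_0$ never vanishes, since $\psi$ is strictly monotone. Hence $q_0-q_1$ never vanishes either. As $\gamma'(s)=\beta\psi(\beta s)$, we obtain
\begin{equation}\label{eq:last}
\chi'=\frac{\psi_1-\psi_0}{q_0-q_1},\qquad \beta\psi(\beta s)=\psi_0(s)+q_0(s)\,\frac{\psi_1(s)-\psi_0(s)}{q_0(s)-q_1(s)} .
\end{equation}

Suppose $\psi(r)$ is a M\"obius function of $e^{\lambda r}$. Then the second identity extends meromorphically to complex $s$, and its right side has period $2\pi i/\lambda$. Its left side is an injective function of $e^{\lambda\beta s}$. This gives $e^{2\pi i\beta}=1$, contrary to $0<\beta<1$.

So $\psi$ is a real M\"obius function of $r$ with no real pole, that is, an affine function. Then $\psi_1-\psi_0$ is constant. The function $q_0-q_1$ is affine and has no zero, so it is constant too. By (\ref{eq:last}), $\chi$ is affine, and therefore $\kappa=\chi\circ\rho$ is monotone. Since $\Gamma$ is quadratic, $S$ and $X$ are Gaussian. By (\ref{eq:fe}), $\phi$ is quadratic, so $Z$ is Gaussian.
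\end{proof}

\begin{lemma}\label{lem:edge}
A constant-gain scheme in $\Omega_E$ is that of Example~\ref{ex:exp}, up to shifts and a simultaneous change of signs.
\end{lemma}
\begin{proof}
Constant gain is preserved by shifts, and by replacing $(X,Z,\Theta,S)$ with $(-X,-Z,1-\Theta,-S)$. We may thus assume that $\mathcal Z=(z_0,0)$ with $-\infty\le z_0<0$. Let $(x_0,x_1)$ be the input interval, and write $\mathcal S=(s_0,s_1)$. Then $S=\sigma(X)$, where $\sigma=\rho\circ F_X$ is an increasing homeomorphism between these two intervals. Extend $\sigma$ by $s_0$ to the left and by $s_1$ to the right.

\emph{Step 1: Supports.} The output density is positive on $(x_0+z_0,x_1)$. For a.e.\ $y$ in this interval, comparing supports in (\ref{eq:gain}) gives
\[
\sigma(y)=c(y)+\beta s_0,\qquad \sigma(y-z_0)=c(y)+\beta s_1 .
\]
Taking $y\in(x_0,x_1)$ shows that $s_0$ is finite. After adding a constant to $\rho$, we have $s_0=0$ and $c=\sigma$. If $z_0$ were finite, letting $y\downarrow x_0+z_0$ in the second identity would give $s_1=0$. So $z_0=-\infty$. The second identity now reads $s_1=\sigma(y)+\beta s_1$, which forces $s_1=\infty$.

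\emph{Step 2: The input is bounded below.} Suppose that $x_0=-\infty$. Then $c(Y)>0$ a.s. By (\ref{eq:gain}),
\[
F_S(\beta s)\le\Prob(c(Y)\le\beta s)\,F_S(s),
\]
and hence
\begin{equation}\label{eq:flat}
F_S(\beta s)/F_S(s)\to0\qquad\text{as }s\downarrow0 .
\end{equation}

For a.e.\ $y<x_1$ and every $\eps>0$, computing $\Prob(X\le y+\eps\,|\,Y=y)$ in two ways gives
\[
f_Y(y)\,F_S\Big(\frac{\sigma(y+\eps)-\sigma(y)}{\beta}\Big)=\int_0^\eps f_X(y+z)f_Z(-z)\,dz .
\]
After division by $\Prob(Z>-\eps)$, the right side is the convolution of $f_X$ with an approximate identity. It converges to $f_X$ in $L^1$, and hence a.e.\ along some sequence $\eps_j\downarrow0$. So for a.e.\ $y$ and $y'$ below $x_1$, the ratio of the left sides at $y$ and $y'$ has a positive finite limit along this sequence.

If $\sigma'(y)<\beta\sigma'(y')$, then (\ref{eq:flat}) would make this ratio tend to zero. Thus $\sigma'(y)\ge\beta\sigma'(y')$ for a.e.\ $y$ and $y'$. The derivative $\sigma'$ does not vanish a.e., because $\sigma(X)$ has a density. It is therefore bounded below by a positive constant a.e.\ on $(-\infty,x_1)$. This is impossible for a positive increasing function.

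\emph{Step 3: Lack of memory.} We now know that $x_0$ is finite. For $y<x_0$ we have $c(y)=0$, so the posterior does not depend on $y$ in this range. By continuity, for any $x,x'\in(x_0,x_1)$ the ratio $f_Z(y-x)/f_Z(y-x')$ is constant in $y<x_0$. Every negative number has the form $y-x$ with such $x$ and $y$. Hence $(\log f_Z)''=0$ on $(-\infty,0)$, and $-Z$ is exponential with some mean $b$.

The density of $X$ given $Y=y$ is then proportional to $f_X(x)e^{-x/b}$ on $x>y$. For $y<x_0$ this gives $S$ the law of $\beta S$. For $y\in(x_0,x_1)$ it therefore gives $S$ the law of $\beta S$ conditioned to exceed $t=\sigma(y)$. By (\ref{eq:gain}), this is the law of $t+\beta S$ for a dense set of $t>0$, and by continuity for all $t>0$. So $S$ is exponential.

Finally, comparing densities for $y<x_0$ shows that $e^{-\sigma^{-1}(s)/b}$ is proportional to $g(s/\beta)/g(s)$. Hence $\sigma^{-1}$ is affine, and $X-x_0$ is exponential.
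\end{proof}

Lemmas~\ref{lem:full} and~\ref{lem:edge} complete the proof of Theorem~\ref{thm:add}.

\section{Discussion}\label{sec:disc}
Posterior matching conveys $I$ nats per channel use on average. Within $\Omega$, doubly exponential reliability up to $I$ requires much more. The accumulated information $L_n$ must stay within a distance of $nI$ that is bounded in probability. This happens only when the scheme has the Schalkwijk-Kailath form in some coordinate, and over the additive classes treated here it singles out two families.

Our converse concerns the decoding of a uniform message point at a fixed rate. It places no limit on other feedback codes for the same channel, or on codes that keep a selected finite set of message points. It also does not constrain the threshold $R^*$ of~\cite{SF}, which equals $I$ in Example~\ref{ex:unif}.

Some cases remain open. Property (P3) excludes discrete outputs, for which Lemma~\ref{lem:mix} fails. Theorem~\ref{thm:add} does not cover noise densities with corners, such as the Laplace density. When the noise support has an edge, it does not cover inputs with atoms, although Theorem~\ref{thm:main} can decide individual cases such as Example~\ref{ex:verdu}. Lastly, Example~\ref{ex:logc} shows that a scheme can be doubly exponential at low rates and have a finite exponent at high rates. We do not know the rate at which this change occurs.

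\appendix
\section{Auxiliary Proofs}

\begin{proof}[Proof of Lemma \ref{lem:zero}]
The function $v(u)=\E(F(u|Y)-u)^2$ is continuous on $[0,1]$ and positive on $(0,1)$. For fixed $\theta$, the sequence $G_n(\theta)$ is a martingale in $[0,1]$, and its next increment has conditional variance $v(G_n(\theta))$. Hence $\sum_n\E\, v(G_n(\theta))\le1$, and the limit of the martingale lies in $\{0,1\}$. This limit is $\Prob(\Theta_0\le\theta\,|\,Y^\infty)$, so it is a.s.\ the indicator of $\{\Theta_0\le\theta\}$. Apply this to all rational $\theta$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:incl}]
Over additive noise, $e^{\imath(\theta,y)}=f_Z(y-\kappa(\theta))/f_Y(y)$. So (P2) holds whenever $\kappa$ is monotone or $\mathcal Z=\R$.

Suppose a baseline scheme has a fixed point $\theta$. Then $Y$ is independent of the event $\{\Theta\le\theta\}$. The nondecreasing function $u\mapsto\E\arctan(\kappa(u)+Z)$ thus has the same average over $(0,\theta)$ as over $(\theta,1)$, and so it is constant. Then $X$ is constant, contrary to $I>0$. This proves (P1).

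For (P3), write
\[
F(\theta|y)=\frac1{f_Y(y)}\int_0^\theta f_Z(y-\kappa(u))\,du .
\]
In $\Omega_F$, the density $f_Z$ has an integrable derivative. The integral and $f_Y$ are therefore absolutely continuous in $y$, and $f_Y>0$. The function $F(\theta|\cdot)$ has mean $\theta$ under $P_Y$, so by (P1) it is not constant. Any compact interval on which it is not constant can serve as $B$.

In $\Omega_E$, the integral and $f_Y$ are convolutions of an integrable function with a function of bounded variation, so they are again absolutely continuous. Let $x=\kappa(\theta)$, and let $z$ be a finite endpoint of $\mathcal Z$. Since $x$ is interior to the input interval, $f_Y$ is positive on $x+\mathcal Z$ and at $x+z$. We have $0<F(\theta|y)<1$ for $y\in x+\mathcal Z$, whereas $F(\theta|x+z)\in\{0,1\}$. By continuity, $F(\theta|\cdot)$ is not constant on some compact interval $B\subset x+\mathcal Z$. On $B$ the function $\imath(\theta,\cdot)$ is continuous, and hence bounded.
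\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:mix}]
Let $\mathcal P$ be the transition kernel of $\{\Theta_n\}$. We first show that every initial density $\nu$ is forgotten, in the spirit of~\cite{Mesa}. The density $\nu_n$ of $\nu\mathcal P^n$ satisfies $\nu_n(\Theta_{n+1})=\E[\nu(\Theta_1)|\Theta_{n+1}]$. Draw $\Theta_n'$ from the posterior of $\Theta_0$ given $Y^n$, using independent randomness. Then $\Theta_n'$ is uniform and independent of $\Theta_{n+1}$, so
\[
\|\nu_n-1\|_1\le\E|\nu(\Theta_1)-\nu(\Theta_n')| .
\]
By Lemma~\ref{lem:zero}, the right side tends to zero when $\nu$ is continuous on $[0,1]$. Both arguments of $\nu$ are uniform, so approximation in $L^1$ extends this to every density.

Next let $\delta_n(\theta)=d_{TV}(\mathcal P^n(\theta,\cdot),\U)$. This sequence decreases to a limit $\delta(\theta)$. By convexity, $\delta\le\mathcal P\delta$. The two sides have the same integral, so $\delta=\mathcal P\delta$ a.e. For every density $\nu$ we then have $\int\nu\delta=\int\nu_n\delta\to\int\delta$. Hence $\delta$ equals a constant $\delta_*$ a.e.

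The image of Lebesgue measure under a nonconstant absolutely continuous function has a nonzero absolutely continuous part. Indeed, by the change of variables formula, its restriction to the set where the derivative is nonzero has an absolutely continuous image. So by (P3), for $\theta$ in a set of positive measure, $\mathcal P(\theta,\cdot)$ has an absolutely continuous part of mass $a(\theta)>0$.

By invariance of $\U$, for a.e.\ $\theta$ the measure $\mathcal P(\theta,\cdot)$ is carried by $\{\delta=\delta_*\}$. Apply the first paragraph to its absolutely continuous part, and convexity to the rest. This gives $\delta_*=\delta(\theta)\le(1-a(\theta))\delta_*$ for a.e.\ such $\theta$, so $\delta_*=0$. Finally, $\eps_k=\int\delta_k\to0$.
\end{proof}

\end{document}
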